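\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,braket,hyperref}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HP}{\overline{\CC_>}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\up}{\overline{m}}
\newcommand{\low}{\underline{m}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{res}[thm]{Result}

\begin{document}
\title{Preparing the output state of a Laplace transform based eigenvalue transformation via variable-time amplitude amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
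\maketitle

\begin{abstract}
Let $A$ be a possibly non-normal matrix with $A+A^\dagger\succeq0$, and let $h$ be the Laplace transform of an integrable function, scaled so that $\sup|h|=1$ on the right half-plane. The usual way to prepare a state proportional to $h(A)\ket{\psi}$ is to block-encode $h(A)$ and then amplify. This multiplies the number of queries to $A$ by $1/a$, where $a$ is a lower bound on $\norm{h(A)\ket\psi}$. We show that the product can be replaced by a sum: $\wt\Or(\alpha(\Lambda+\tau)+1/a)$ queries suffice. Here $\alpha$ is the block encoding factor of $A$, $\Lambda$ is a scalar condition number of $h$, and $\tau$ is the bandwidth needed to approximate $h$ to relative error $\epsilon$, both measured against $\max(|h|,a)$. For every such $h$, small $a$ and $\epsilon$, and all sufficiently large $\alpha$, this is optimal up to factors polylogarithmic in $1/(a\epsilon)$ and a constant rescaling of $\epsilon$. As applications, for $\kappa=\alpha/\eta\ge1$ and fixed $0<p<1$ the cost of applying $(\eta I+A)^{-p}$ drops from $\wt\Or(\kappa^{1+p})$ to $\Or(\kappa\log(1/\epsilon))$, and for large $\alpha T^2$ the cost of applying $e^{-T\sqrt A}$ drops from $\wt\Or(\alpha T^2a^{-3}\epsilon^{-2})$ to $\wt\Theta(\alpha T^2(a^{-1}+\epsilon^{-2}))$.
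\end{abstract}

\tableofcontents

\section{Introduction}

The solutions of linear systems, of linear differential equations, and of their fractional analogues all have the form $h(A)\ket\psi$ for a scalar function $h$, a matrix $A$, and an input state $\ket\psi$. A quantum algorithm for such a problem returns the normalized state $h(A)\ket\psi/\norm{h(A)\ket\psi}$. Its cost is measured in queries to $A$ and queries to $\ket\psi$.

We consider dissipative problems, in which $A=L+iH$ with $L,H$ Hermitian and $L\succeq0$. The matrices $L$ and $H$ need not commute. An, Childs, Lin, and Ying~\cite{ACLY} treat every function of the form
\begin{equation}\label{eqn:laplace}
h(z)=\int_0^\infty g(t)e^{-zt}\ud t,\qquad g\in L^1(\RR_+),
\end{equation}
by their Laplace transform based linear combination of Hamiltonian simulation (Lap-LCHS). Suppose that $A$ is block-encoded with factor $\alpha$ and that $\norm{h(A)\ket\psi}\ge a$. Then Lap-LCHS prepares the output state to error $\epsilon$ with
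\begin{equation}\label{eqn:product}
\wt\Or\Big(\frac{\norm{g}_{L^1}}{a}\cdot\alpha T_g\Big)
\end{equation}
queries to $A$, where the truncation time $T_g$ satisfies $\int_{T_g}^\infty|g|=\Or(\epsilon a)$. The first factor counts the rounds of amplitude amplification. The second is the cost of the longest simulation, which is paid in every round.

\subsection{Related works}

Lap-LCHS builds on the LCHS formula for $e^{-tA}$~\cite{ALL,ACL}, whose dependence on the precision was later improved by Low and Somma~\cite{LowSomma}. Block encodings of more general functions are now available through regular block encodings~\cite{GLS}, Weyl calculus~\cite{NiYing}, sign embeddings~\cite{WangLiu}, linear combinations of Hermitian matrices~\cite{LCHM}, and contour constructions~\cite{NormTight}. In particular, the normalization can be reduced to a constant times the supremum of $|h|$, which makes the number of queries to $\ket\psi$ optimal~\cite{LCHM,NormTight}. The resulting number of queries to $A$ is still a product as in~\eqref{eqn:product}; see \cite[Eq.~(1.23)]{LCHM} and \cite[Eq.~(2)]{NormTight}.

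For the matrix inverse the product is known to be avoidable. Ambainis~\cite{Ambainis} introduced variable-time amplitude amplification (VTAA) to reduce the dependence on the condition number from $\kappa^2$ to $\wt\Or(\kappa)$. Low and Su~\cite{LowSuQLS} obtained a version with a deterministic amplification schedule, and both oracle costs can now be optimized simultaneously~\cite{GJL,LowMQSP}. Chakraborty, Gily\'en, and Jeffery~\cite{CGJ} used VTAA to apply the power $A^{-p}$ of a \emph{Hermitian} matrix with $\wt\Or(\kappa^{\max(1,p)})$ queries. These VTAA algorithms are the closest predecessors of ours. They sort the input into orthogonal spectral components and let the easy components stop early. This is possible because the inverse and functions of Hermitian matrices are singular value transformations, and it is not possible for a general function of a non-normal matrix.

Quantum eigenvalue processing~\cite{LowSuQEP} and multivariate quantum signal processing~\cite{LowMQSP} do apply to non-normal matrices, and give bounds that involve the norms of auxiliary states. We are not aware of a result that expresses the cost of the output state through $h$ and $a$ alone, together with a lower bound for each $h$. We therefore ask:

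\begin{quote}\textit{For which functions $h$ must amplitude amplification multiply the number of queries to a dissipative matrix, and what is the cost when it need not?}\end{quote}

\subsection{Contribution and main idea}

Scale $h$ so that $\sup_{\Re z\ge0}|h(z)|=1$, let $a\le1/4$ and $\epsilon\le1/200$, and put
\begin{equation}\label{eqn:m}
m(z)=\max(|h(z)|,a).
\end{equation}
Our answer involves two scalar quantities. The \emph{condition number} $\Lambda$ is the least nonnegative constant such that
\begin{equation}\label{eqn:growth}
m(z)\le(2+\Lambda|z-w|)\,m(w)\qquad\text{whenever }\Re z,\Re w\ge0 .
\end{equation}
The \emph{relative bandwidth} $\tau(\epsilon)$ is the least bandwidth of a function that approximates $y\mapsto h(iy)$ on $\RR$ with pointwise error $\epsilon\, m(iy)$. In our bounds, $\wt\Or$, $\wt\Omega$, and $\wt\Theta$ hide only powers of $\log(1/(a\epsilon))$, and $C$ is an absolute constant.

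\begin{res}[Informal version of Theorem~\ref{thm:upper}]\label{res:upper}
If $L\succeq0$ and $\norm{h(A)\ket\psi}\ge a$, the output state can be prepared to error $\epsilon$ with $\wt\Or(\alpha\Lambda+\alpha\tau(\epsilon/C)+1/a)$ queries to $A$ and $\wt\Or(1/a)$ queries to $\ket\psi$.
\end{res}

\begin{res}[Informal version of Theorem~\ref{thm:lower} and Corollary~\ref{cor:match}]\label{res:lower}
For every $h$ of the form~\eqref{eqn:laplace} and all $\alpha\ge\alpha_0(h,a,\epsilon)$, this task requires $\wt\Omega(\alpha\Lambda+\alpha\tau(C\epsilon)+1/a)$ queries to $A$. The hard instances are normal matrices of dimension at most three.
\end{res}

Thus, for large $\alpha$, non-normality has only a polylogarithmic effect on the worst-case cost, up to the rescaling of $\epsilon$. We always have $\tau\le T_g$ and $\Lambda\le2T_g/a$, so Result~\ref{res:upper} recovers~\eqref{eqn:product} up to logarithms. The second inequality is close to equality only if $|h|$ falls from about $1$ to about $a$ over a distance of about $1/T_g$. Table~\ref{tab:comparison} shows the outcome for the four examples of~\cite{ACLY}. In two of them the product is avoidable, with polynomial savings. In the other two it is necessary.

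\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\centering
\begin{tabular}{c|c|c|c}\hline\hline
\textbf{Transformation}&\textbf{Lap-LCHS}&\textbf{Optimal cost}&\textbf{Range of parameters}\\\hline
$(I+A/\eta)^{-p}$&$\kappa/a$&$\kappa\max(1,a^{1/p-1})$&$a\ge(2/\kappa)^p$, $p$ fixed\\
$e^{-T\sqrt A}$&$\alpha T^2a^{-3}\epsilon^{-2}$&$\alpha T^2(a^{-1}+\epsilon^{-2})$&$\alpha T^2\ge2\ell^2$\\
$\frac1T\int_0^Te^{-tA}\ud t$&$\alpha T/a$&$\alpha T/a$&$\alpha T\ge4\pi$\\
$e^{-TA^{-1}}$, $L\succeq\gamma$&$\alpha\sqrt T\gamma^{-3/2}/a$&$\alpha/(\gamma a)$&$4\ell^2\gamma\le T\le\frac{\alpha^2}{64\gamma}$, $a\le\frac1{10}$\\\hline\hline
\end{tabular}
\caption{Queries to $A$ for preparing the output state, omitting logarithmic factors. Here $\kappa=\alpha/\eta$ and $\ell=\ln(1/a)$. The upper bounds in the last two rows follow from earlier techniques.}
\label{tab:comparison}
\end{table}

Our algorithm uses the Laplace variable $t$ in place of a spectral decomposition. It truncates $g$ at a geometric sequence of times $t_0<t_1<\dots<t_J$. After stage $j$, one branch of the state holds the part of $h(A)\ket\psi$ that comes from times up to about $t_j$. A second branch holds a filtered copy of $e^{-t_jA}\ket\psi$ from which the rest can be computed. We amplify between the stages, so the long simulations are repeated only a few times.

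For this to work, both branches must be small when $h(A)\ket\psi$ is small. For normal $A$, a pointwise bound $|G|\le m$ gives $\norm{G(A)\ket\psi}\le\norm{h(A)\ket\psi}+a$. For non-normal $A$ this fails by a polynomial factor. Indeed, if
\begin{equation}\label{eqn:jordan}
h(z)=\Big(\frac{z-1}{z+1}\Big)^2,\qquad G(z)=\sqrt a\,\frac{z-1}{z+1},\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix},
\end{equation}
then $|G|\le m$ and $h(A)=0$, but $\norm{G(A)}=\sqrt a/2$. Our main technical observation is that a time delay restores the inequality.

\begin{res}[Informal version of Theorem~\ref{thm:relative}]\label{res:relative}
Suppose that $|G|\le m$ on the imaginary axis, and that the inverse Laplace transform of $G$ vanishes before a positive time $t\ge\Lambda\ln(1/a)$. Then $\norm{G(A)\ket\psi}\le C(\norm{h(A)\ket\psi}+a)$ for every $A$ with $L\succeq0$.
\end{res}

We prove this by writing $G=uh+av$ with bounded holomorphic $u$ and $v$. This is an ideal membership problem of corona type. That pointwise domination does not suffice for such problems is classical~\cite{Rao}, and so is the $\bar\partial$ method that we use~\cite{Hormander}. The lower bounds use the hybrid argument~\cite{BBBV} and the polynomial method~\cite{BBCMW}, which Montanaro and Shao~\cite{MS} applied to functions of Hermitian matrices.

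\subsection{Discussion}

All of our results concern query complexity. We do not bound the other gates or the classical cost of computing the filters. The logarithmic factor in Theorem~\ref{thm:upper} is large, although Proposition~\ref{prop:logfree} shows that it can be reduced to $\log(1/\epsilon)$ for fractional powers. Our number of queries to $\ket\psi$ exceeds that of~\cite{LCHM,NormTight} by a factor $\Or(\log^3(1/a))$.

The upper bound uses $h$ on the whole half-plane, while the lower bound uses it only on a half-disk of radius comparable to $\alpha$. This is why Result~\ref{res:lower} requires $\alpha$ to be large. The threshold $\alpha_0$ is not explicit for general $h$, but it is explicit in all four examples.

\subsection{Organization}

Section~\ref{sec:prelim} defines the problem and collects known tools. Section~\ref{sec:main} contains the norm inequality, the algorithm, and the lower bounds. Section~\ref{sec:applications} treats the examples. The appendices prove the lemmas and the estimates for the examples.

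\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

\subsection{Laplace transform and functional calculus}

Let $\CC_>$ be the open right half-plane. Let $\Alg$ be the algebra of bounded continuous functions on $\HP$ that are holomorphic in $\CC_>$. By the maximum principle for bounded functions, the supremum $\norm u_\infty$ of $|u|$ over $\HP$ equals its supremum over the imaginary axis.

If $L\succeq0$, the eigenvalues of $A$ lie in $\HP$ and those on the imaginary axis are semisimple. Hence $u\mapsto u(A)$ is a well-defined homomorphism on $\Alg$. Von Neumann's inequality~\cite{NagyFoias} states that $\norm{u(A)}\le\norm u_\infty$.

We slightly enlarge the class~\eqref{eqn:laplace}. Throughout, $h(z)=\int e^{-zs}g(\mathrm ds)$ for a finite complex measure $g$ on $[0,\infty)$, and
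\[
\norm h_\infty=1,\qquad0<a\le\tfrac14,\qquad0<\epsilon\le\tfrac1{200},\qquad\ell=\ln\frac1a,\qquad\ell_\epsilon=\ln\frac1{a\epsilon}.
\]

\subsection{Oracles}\label{sec:oracles}

We are given unitaries $O_A$ and $O_\psi$ with $(\bra0\otimes I)O_A(\ket0\otimes I)=A/\alpha$ and $O_\psi\ket0=\ket\psi$. A query is a use of one of these, its inverse, or a controlled version. We are promised that $L\succeq0$ and $\norm{h(A)\ket\psi}\ge a$.

An algorithm \emph{prepares the output state} if, for all such oracles, it raises a flag with probability at least $1/2$, and conditioned on the flag its output is within trace distance $\epsilon$ of $h(A)\ket\psi/\norm{h(A)\ket\psi}$. We write $Q=Q(h,\alpha,a,\epsilon)$ for the least number of queries to $O_A$ that suffices in every dimension, with no limit on the queries to $O_\psi$.

\subsection{Block encodings and amplitude amplification}

Besides linear combination of unitaries (LCU), we use the following facts. In the first three, $X$ is block-encoded with factor $1$, and so is the result, up to error $\delta\in(0,1/2)$.
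\begin{enumerate}
\item[(F1)] If $X$ is Hermitian and $P$ is a real polynomial of degree $n$ with $|P|\le1/2$ on $[-1,1]$, then $P(X)$ costs $\Or(n)$ queries \cite[Theorem 56]{GSLW}.
\item[(F2)] If $\lambda>1$ and $\norm{\lambda X}\le1-\xi$, then $\lambda X$ costs $\Or((\lambda/\xi)\log(\lambda/\delta))$ queries \cite[Theorem 30]{GSLW}.
\item[(F3)] If all singular values of $X$ are at least $\xi$, then $\xi X^{-1}/2$ costs $\Or(\xi^{-1}\log(1/\delta))$ queries \cite[Theorem 41]{GSLW}.
\item[(F4)] Suppose a circuit outputs a state whose flagged component has norm $s$. One round of amplitude amplification uses the circuit or its inverse three times, and multiplies this component by exactly $3-4s^2$~\cite{BHMT}. If $s\ge s_0$, fixed-point amplification uses it $\Or(1/s_0)$ times, and multiplies the component by a scalar so that its norm becomes at least $1/2$~\cite{YLC}.
\end{enumerate}

We also need block encodings whose normalization is a supremum norm. The next lemma follows from the Hermitian matrix formula of~\cite{LCHM} with the kernel of~\cite{ACL}. Appendix~\ref{app:block} gives a proof in the form that we need.

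\begin{lem}\label{lem:block}
Let $u$ be holomorphic with $|u|\le1$ on $\Re z>-\eta$, where $\eta>0$, and let $L\succeq0$. Then $u(A)$ can be block-encoded with factor $\Or(1)$ and error $\delta\in(0,1/2)$ using $\Or((1+\alpha/\eta)\log^3(1/\delta))$ queries to $O_A$.
\end{lem}

\section{Variable-time eigenvalue transformation}\label{sec:main}

\subsection{Formulation}

Let $m$ be as in~\eqref{eqn:m}, and let $0<R\le\infty$.
\begin{itemize}
\item $\Lambda_R$ is the least $\lambda\ge0$ such that $m(z)\le(2+\lambda|z-w|)m(w)$ for all $z,w\in\HP$ with $|z|,|w|\le R$.
\item For $\delta>0$, $\tau_R(\delta)$ is the infimum of the exponential types of entire functions $b$ such that $|b|\le2$ on $\RR$ and $|h(iy)-b(y)|\le\delta\,m(iy)$ for all real $y$ with $|y|\le R$.
\end{itemize}
We write $\Lambda=\Lambda_\infty$ and $\tau=\tau_\infty$. Recall that a bounded function on $\RR$ extends to an entire function of type at most $t$ exactly when its Fourier transform is supported in $[-t,t]$.

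To compare with~\eqref{eqn:product}, suppose $|g|((T_g,\infty))\le\epsilon a$. The function $\int_{[0,T_g]}e^{-zs}g(\mathrm ds)$ is within $\epsilon a$ of $h$ on $\HP$. By Bernstein's inequality its derivative is at most $2T_g$ there. Hence $m(z)\le m(w)+2\epsilon a+2T_g|z-w|$, and
\begin{equation}\label{eqn:compare}
\tau(\epsilon)\le T_g,\qquad\Lambda\le2T_g/a .
\end{equation}
In particular, both quantities are finite.

For $t>0$ and $y\in\RR$, define upper and lower envelopes of $m$ by
\begin{equation}
\up_t(y)=\sup_{y'\in\RR}\frac{m(iy')}{1+t|y-y'|},\qquad
\low_t(y)=\inf\{m(w):w\in\HP,\ |w-iy|\le32\ell/t\}.
\end{equation}
The upper envelope is nonincreasing in $t$ and satisfies
\begin{equation}\label{eqn:envelope}
m(iy)\le\up_t(y)\le1,\qquad\up_t(y)\le(1+t|y-y'|)\,\up_t(y').
\end{equation}
The following division lemma is proved in Appendix~\ref{app:division}.

\begin{lem}\label{lem:division}
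Let $t>0$, $e^{tz}G(z)\in\Alg$, and $|G(iy)|\le\low_t(y)$ for all $y\in\RR$. Then $G=uh+av$ for some $u,v\in\Alg$ with $\norm u_\infty,\norm v_\infty\le C$.
\end{lem}

\begin{thm}\label{thm:relative}
Let $t>0$, $e^{tz}G(z)\in\Alg$, and $|G(iy)|\le\up_t(y)$ for all $y\in\RR$. Then for every $A$ with $L\succeq0$ and every unit vector $\ket\psi$,
\begin{equation}
\norm{G(A)\ket\psi}\le C\Big(1+\frac{\ell\Lambda}t\Big)\big(\norm{h(A)\ket\psi}+a\big).
\end{equation}
\end{thm}
\begin{proof}
Let $w\in\HP$ with $|w-iy|\le32\ell/t$. By~\eqref{eqn:growth},
\[
m(iy')\le(2+32\ell\Lambda/t+\Lambda|y-y'|)\,m(w).
\]
Dividing by $1+t|y-y'|$ and using $\ell\ge1$ gives $\up_t\le(2+33\ell\Lambda/t)\low_t$. By Lemma~\ref{lem:division}, $G=(2+33\ell\Lambda/t)(uh+av)$. Now apply von Neumann's inequality to $u(A)$ and $v(A)$.
\end{proof}

\subsection{Truncation of the Laplace integral}

Let $\widehat V$ be the convolution of the indicator of $[-2,2]$ with a smooth even probability density that is supported in $[-1,1]$ and bounded by $1$. Define $V$ by $\widehat V(s)=\int V(y)e^{-isy}\ud y$. Then $\widehat V=1$ on $[-1,1]$ and $\widehat V=0$ outside $[-3,3]$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\norm V_{L^1}\le2$. Moreover $V$ is entire, and it decays faster than any power uniformly in the strip $|\Im y|\le1$.

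We truncate $h$ at time $t$ by setting
\begin{equation}\label{eqn:ht}
h_t(z)=\int\widehat V(s/t)e^{-zs}g(\mathrm ds)=\int_\RR tV(t(y'+iz))\,h(iy')\ud y'.
\end{equation}
The two expressions are entire, and they agree on the imaginary axis by Fubini's theorem. The first shows that $e^{tz}(h-h_t)\in\Alg$. The second, with $|h(iy')|\le(1+t|y-y'|)\up_t(y)$, shows that
\begin{equation}\label{eqn:ht_strip}
|h_t(x+iy)|\le C\up_t(y)\qquad\text{for }|x|\le1/t .
\end{equation}
If $t>\tau(\delta)$, choose $b$ as in the definition of $\tau(\delta)$ with type less than $t$. The convolution in~\eqref{eqn:ht} fixes $b$. Applying the same estimate to $h(iy)-b(y)$ therefore gives
\begin{equation}\label{eqn:ht_error}
|h(iy)-h_t(iy)|\le C\delta\,\up_t(y)\qquad\text{for }t>\tau(\delta).
\end{equation}

\subsection{Algorithm}\label{sec:algorithm}

Let $C_0$ be a large constant to be chosen, and set
\begin{equation}
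J=\lceil\log_3(1/a)\rceil\ge2,\qquad t_*=\max\big(2\tau(\epsilon/C_0),\,\ell\Lambda,\,1/\alpha\big),\qquad t_j=3^{j-J}t_*,\qquad\eta_j=\frac1{2J^2t_j}
\end{equation}
for $0\le j\le J$. The next lemma provides the filters. Its proof is in Appendix~\ref{app:filters}.

\begin{lem}\label{lem:filters}
There are an absolute constant $C_1\ge1$ and functions $F_j,q_j,u_j$, $0\le j\le J$, with the following properties. Here $F_{-1}=1$ and $h_{t_{-1}}=0$.
\begin{enumerate}
\item $F_j=q_jF_{j-1}$ and $h_{t_j}=h_{t_{j-1}}+u_jF_{j-1}$.
\item $e^{t_jz}F_j\in\Alg$ and $|F_j(iy)|\le2\up_{t_j}(y)$.
\item $q_j$ and $u_j$ are holomorphic and bounded by $C_1$ on $\Re z>-\eta_j$, and $|q_j|\le e^{2/J}$ on $\HP$.
\end{enumerate}
\end{lem}

We add one qubit to label the two branches. By property 1, the stage matrices
\begin{equation}\label{eqn:stages}
S_j=\begin{pmatrix}I&u_j(A)/(C_1J)\\0&q_j(A)\end{pmatrix}
\quad\text{satisfy}\quad
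v_j:=S_j\cdots S_0\begin{pmatrix}0\\ \ket\psi\end{pmatrix}
=\begin{pmatrix}h_{t_j}(A)\ket\psi/(C_1J)\\F_j(A)\ket\psi\end{pmatrix}.
\end{equation}
By property 3, $\norm{S_j}\le e^{2/J}+1/J\le e^{3/J}$.

Let $\delta=\epsilon a/(C_0J^2)$. Lemma~\ref{lem:block} and LCU give a block encoding of $S_j$ with factor $\Or(1)$ and error $\delta/2$. We apply (F2) with $\xi=\Theta(1/J)$. This gives a circuit whose block $B_j$ satisfies $\norm{B_j-e^{-4/J}S_j}\le\delta$, and which uses
\begin{equation}\label{eqn:stage_cost}
\Or\big((1+\alpha/\eta_j)\,\ell_\epsilon^3\cdot J\ell_\epsilon\big)=\Or\big((1+\alpha t_j)\,\ell_\epsilon^7\big)
\end{equation}
queries to $O_A$.

For each $n\in\{0,\dots,J\}$ we define a circuit $\mathcal C_n$.
\begin{enumerate}
\item Prepare $(0,\ket\psi)$.
\item For $j=0,\dots,J$, apply the circuit for $B_j$ with fresh ancillas. If $j>J-n$, then apply one round of amplitude amplification to the entire circuit built so far. The flagged subspace is the one in which all block encoding ancillas are zero.
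\item Measure the ancillas and the branch qubit. Report success if all ancillas are zero and the first branch is found.
\end{enumerate}
The algorithm runs every $\mathcal C_n$ a total of $\Or(J^3)$ times and returns the output of the first successful run. It needs no estimate of $\norm{h(A)\ket\psi}$ beyond the promise.

\subsection{Complexity analysis}

\begin{thm}\label{thm:upper}
For a suitable absolute constant $C_0$, the algorithm above prepares the output state in the sense of Section~\ref{sec:oracles}. It uses
\begin{equation}
\Or\Big(\big(\alpha\Lambda+\alpha\tau(\epsilon/C_0)+1/a\big)\,\ell_\epsilon^{13}\Big)
\end{equation}
queries to $O_A$ and $\Or(\ell^3/a)$ queries to $O_\psi$.
\end{thm}
\begin{proof}
Write $\nu=\norm{h(A)\ket\psi}\in[a,1]$ and $w_j=B_j\cdots B_0(0,\ket\psi)$. Both $B_j$ and $e^{-4/J}S_j$ are contractions, so
\begin{equation}\label{eqn:wv}
\norm{w_j-e^{-4(j+1)/J}v_j}\le(J+1)\delta,\qquad e^{-6}\le e^{-4(j+1)/J}\le1 .
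\end{equation}

We first check the accuracy. By~\eqref{eqn:ht_error}, Theorem~\ref{thm:relative}, and $t_*\ge\ell\Lambda$, we have $\norm{(h-h_{t_*})(A)\ket\psi}\le C\epsilon\nu/C_0$. Combining this with~\eqref{eqn:stages} and~\eqref{eqn:wv}, the first branch of $w_J$ equals
\begin{equation}\label{eqn:first_branch}
\frac{e^{-4(J+1)/J}}{C_1J}\big(h(A)\ket\psi+r\big),\qquad\norm r\le\frac{C\epsilon\nu}{C_0}\le\frac{\epsilon\nu}2,
\end{equation}
once $C_0$ is large. By (F4), amplification only multiplies the flagged component by a scalar. Every successful run of every $\mathcal C_n$ thus outputs the normalization of~\eqref{eqn:first_branch}, which is within trace distance $\epsilon$ of the target.

Next we bound the intermediate amplitudes. The functions $F_j$ and $h-h_{t_j}$ belong to $e^{-t_jz}\Alg$, and they are bounded by $C\up_{t_j}$ on the imaginary axis. Since $\ell\Lambda/t_j\le3^{J-j}$, Theorem~\ref{thm:relative} gives $\norm{v_j}\le C3^{J-j}\nu$. By~\eqref{eqn:wv}, there is an absolute constant $C_2\ge1$ with
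\begin{equation}\label{eqn:amplitudes}
\norm{w_j}\le C_2\,3^{J-j}\nu .
\end{equation}

Let $n$ be the largest nonnegative integer with $C_23^n\nu\le J^{-1/2}$, and let $n=0$ if there is none. Since $3^J\nu\ge1$, we have $n<J$. In both cases $3^n\nu\ge1/(3C_2\sqrt J)$. In $\mathcal C_n$, the round that follows stage $j$ is preceded by $j-1-(J-n)$ rounds, and each of them increases the flagged amplitude by a factor of at most $3$. By~\eqref{eqn:amplitudes}, this round acts on an amplitude
\[
s\le C_23^{n-1}\nu\le\frac1{3\sqrt J}.
\]
It therefore multiplies the flagged component by $3-4s^2\ge3(1-1/(6J))$. The $n$ rounds together multiply it by at least $3^n/2$. By~\eqref{eqn:first_branch}, $\mathcal C_n$ succeeds with amplitude $\Omega(3^n\nu/J)=\Omega(J^{-3/2})$, so $\Or(J^3)$ runs give a success with probability at least $1/2$.

It remains to count queries. In any $\mathcal C_n$, stage $j$ is used at most $3^{J-j+1}$ times. By~\eqref{eqn:stage_cost}, one run makes
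\[
\Or\Big(\sum_{j=0}^J3^{J-j}(1+\alpha t_j)\,\ell_\epsilon^7\Big)=\Or\big((1/a+\alpha t_*)\,\ell_\epsilon^8\big)
\]
queries to $O_A$ and $3^n$ queries to $O_\psi$. We sum over the $\Or(J^3)$ runs for each of the $J+1$ values of $n$ and substitute the value of $t_*$.
\end{proof}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
For every $\alpha>0$, the following bounds hold with absolute constants $c,C$.
\begin{enumerate}
\item $Q\ge c\,\alpha\Lambda_{\alpha/2}$.
\item If $|h(z_*)|\ge1/2$ for some $z_*\in\HP$ with $|z_*|\le\alpha$, then $Q+1\ge c\,\alpha\,\tau_{\alpha/4}(C\epsilon)/\ell_\epsilon$.
\end{enumerate}
They hold even if $A$ is promised to be normal and of dimension at most three.
\end{thm}
\begin{proof}
We block-encode a scalar $z$ by the unitary
\[
U_z=\frac1\alpha\begin{pmatrix}z&\sqrt{\alpha^2-|z|^2}\\ \sqrt{\alpha^2-|z|^2}&-\bar z\end{pmatrix}.
\]
For $|z|,|w|\le\alpha/2$ we have $\norm{U_z-U_w}\le C|z-w|/\alpha$.

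\emph{Part 1.} Let $z,w\in\HP$ satisfy $|z|,|w|\le\alpha/2$ and $m(z)>2m(w)$. Then $m(z)=|h(z)|$ and $|h(z)-h(w)|\ge m(z)/2$. Put $s=m(w)/m(z)<1/2$. For $k=1,2$, define in $\CC^3$
\[
\ket{n_k}=\sqrt{1-s^2}\ket0+s\ket k,\qquad A_k=zI+(w-z)\ket{n_k}\bra{n_k},\qquad\ket\psi=\ket0 .
\]
The oracle $U_z\otimes I+(U_w-U_z)\otimes\ket{n_k}\bra{n_k}$ block-encodes $A_k$. The two oracles differ in norm by at most $Cs|z-w|/\alpha$. The promise holds because
\[
\norm{h(A_k)\ket0}^2=(1-s^2)|h(w)|^2+s^2|h(z)|^2\in[m(w)^2,2m(w)^2].
\]
The $\ket k$ component of $h(A_k)\ket0$ has modulus $|h(z)-h(w)|s\sqrt{1-s^2}\ge\sqrt3\,m(w)/4$, and its $\ket{3-k}$ component is zero. Consider the event that the flag is raised and a measurement of the output gives $\ket1$. Its probability is at least $(3/32-\epsilon)/2$ for $A_1$ and at most $\epsilon$ for $A_2$. The gap is a positive constant, so the hybrid argument gives $Qs|z-w|/\alpha\ge c$. That is,
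\begin{equation}\label{eqn:hybrid}
m(z)>2m(w)\quad\Longrightarrow\quad m(z)\le\frac{CQ}\alpha|z-w|\,m(w).
\end{equation}
This proves part 1.

\emph{Part 2.} We first approximate $h$ locally by holomorphic functions. Fix a real $y_0$ with $|y_0|\le\alpha/4$. Put $m_0=m(iy_0)$ and $r=c_1\alpha/(Q+1)$ for a small constant $c_1\le1/4$. By~\eqref{eqn:hybrid}, $m(iy)\le2m_0$ for real $y$ with $|y-y_0|\le r$. For these $y$, consider
\[
A_y=\operatorname{diag}(iy,z_*),\qquad\ket\psi=(\sqrt{1-s^2},\,s),\qquad s=\min(2m_0,1/2),
\]
with the oracle $U_{iy}\oplus U_{z_*}$. The number $\beta=sh(z_*)$ satisfies $\max(a,m_0/4)\le|\beta|\le2m_0$. Hence the promise holds, and the target state has weight at least $1/65$ on its second coordinate.

Let $D(y)$ be the unnormalized $2\times2$ density matrix of the flagged output. Correctness implies that $D_{22}(y)\ge1/200$ and
\begin{equation}\label{eqn:local}
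|h(iy)-\Phi(y)|\le C\epsilon m_0,\qquad\text{where }\Phi(y)=\frac\beta{\sqrt{1-s^2}}\frac{D_{12}(y)}{D_{22}(y)} .
\end{equation}
With $y=\alpha\sin\vartheta$, the matrix $U_{iy}$ has diagonal entries $i\sin\vartheta$ and off-diagonal entries $\cos\vartheta$. This matrix is unitary for every real $\vartheta$. Thus the entries of $D$ are trigonometric polynomials in $\vartheta$ of degree at most $2Q$, bounded by $1$ on $\RR$. By Bernstein's inequality their derivatives are at most $2Qe^{2Q|\Im\vartheta|}$. If $c_1$ is small, they differ from their values at $y_0$ by at most $1/400$ on the \emph{complex} disk $|y-y_0|\le r$. So $\Phi$ is holomorphic on this disk, with $|\Phi|\le Cm_0$.

Let $N=\lceil\log_2(1/(a\epsilon))\rceil$, and let $P$ be the Taylor polynomial of $\Phi$ at $y_0$ of degree $N$. By~\eqref{eqn:local} and Cauchy's estimates, for real $y$,
\begin{equation}\label{eqn:taylor}
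|h(iy)-P(y)|\le\begin{cases}C\epsilon m_0,&|y-y_0|\le r/2,\\ C(2|y-y_0|/r)^N,&|y-y_0|\ge r/2.\end{cases}
\end{equation}

We now pass to a single approximation. Put $t=8N/r$ and
\[
K(y)=tV(ty)\Big(\frac{\sin(ty/(2N))}{ty/(2N)}\Big)^N,\qquad b(y)=\int K(y-y')h(iy')\ud y'.
\]
These functions do not depend on $y_0$. The Fourier transform of $K$ is the convolution of $\widehat V(\cdot/t)$ with a probability measure on $[-t/2,t/2]$. It equals $1$ near $0$ and vanishes outside $[-4t,4t]$. Hence convolution with $K$ fixes all polynomials, and $b$ has type at most $4t$. Also
\[
|K(y)|\le t|V(ty)|\min\big(1,(r/(4|y|))^N\big),
\]
so $|b|\le2$ on $\RR$. Integrating~\eqref{eqn:taylor} against $|K(y_0-y)|$ gives $|b(y_0)-P(y_0)|\le C\epsilon m_0+C2^{-N}$. Therefore $|b(y_0)-h(iy_0)|\le C\epsilon m_0$ for every $|y_0|\le\alpha/4$, and $\tau_{\alpha/4}(C\epsilon)\le4t\le C(Q+1)\ell_\epsilon/\alpha$.
\end{proof}

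\begin{cor}\label{cor:match}
Suppose that $\Lambda>0$, which is always the case for $h$ of the form~\eqref{eqn:laplace}. Then there is $\alpha_0=\alpha_0(h,a,\epsilon)$ such that for all $\alpha\ge\alpha_0$,
\begin{equation}
c\,\alpha\Big(\Lambda+\frac{\tau(C\epsilon)}{\ell_\epsilon}\Big)\le Q\le C\alpha\big(\Lambda+\tau(\epsilon/C)\big)\ell_\epsilon^{13}.
\end{equation}
\end{cor}
\begin{proof}
For $h$ as in~\eqref{eqn:laplace}, we have $h(x)\to0$ as $x\to+\infty$. Then $\sup m/\inf m=1/a>2$, so $\Lambda>0$.

By definition, $\Lambda_R\uparrow\Lambda$ as $R\to\infty$. Entire functions of type at most $t$ that are bounded by $2$ on $\RR$ satisfy $|b(y)|\le2e^{t|\Im y|}$, so they form a compact family. Taking a limit of approximants shows that $\tau_R(\delta)\uparrow\tau(\delta)$. For large $\alpha$, a point $z_*$ as in Theorem~\ref{thm:lower} exists, $Q\ge1$, and $\alpha\Lambda\ge1/a$. The claim now follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
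\end{proof}

\section{Applications}\label{sec:applications}

We now evaluate the bounds for the examples of~\cite{ACLY}. We continue to assume that $L\succeq0$, $a\le1/4$, and $\epsilon\le1/200$. All proofs are in Appendix~\ref{app:applications}.

\subsection{Power of matrix inverse}

Let $\eta>0$ and $\kappa=\alpha/\eta$. For $h(z)=(1+z/\eta)^{-p}$, Lap-LCHS makes $\wt\Or(\kappa/a)$ queries to $O_A$.

\begin{cor}\label{cor:power}
Fix $p>0$, let $h(z)=(1+z/\eta)^{-p}$, and suppose $a\ge(2/\kappa)^p$. Then $Q=\wt\Theta(\kappa\max(1,a^{1/p-1}))$, with constants depending on $p$.
\end{cor}

At $a=(2/\kappa)^p$ the cost is $\wt\Theta(\kappa^{\max(1,p)})$ instead of $\wt\Or(\kappa^{1+p})$. This extends the Hermitian bound of~\cite{CGJ} to non-normal matrices.

The case $p\le1$ belongs to a larger family. A \emph{Bernstein function} has the form $\phi(z)=b_0+b_1z+\int_0^\infty(1-e^{-zt})\mu(\mathrm dt)$, where $b_0,b_1\ge0$ and $\mu$ is a positive measure with $\int\min(1,t)\mu(\mathrm dt)<\infty$~\cite{SSV}. Examples are $z^p$ for $0<p\le1$, $\log(1+z)$, and their positive combinations.

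\begin{cor}\label{cor:bernstein}
Let $\phi\ne0$ be a Bernstein function and let $\kappa\ge1$. The normalized solution of $\phi(\eta I+A)x=\ket\psi$ can be prepared to error $\epsilon$ with $\Or(\kappa\log^{13}(\kappa/\epsilon))$ queries to $O_A$ and $O_\psi$. The constant is independent of $\phi$, and no promise on $\norm x$ is needed.
\end{cor}

For fractional powers the filters can be written down explicitly, and a single branch is enough. This removes all but one of the logarithms.

\begin{prop}\label{prop:logfree}
Fix $0<p<1$ and let $\kappa\ge1$. The state proportional to $(\eta I+A)^{-p}\ket\psi$ can be prepared to error $\epsilon$ with $\Or(\kappa\log(1/\epsilon))$ queries to $O_A$. The constant depends only on $p$, and no promise on the output norm is needed.
\end{prop}

\subsection{Second-order differential equations}

The decaying solution of $u''=Au$ is $u(T)=e^{-T\sqrt A}u(0)$. Its inverse Laplace transform has a heavy tail, and Lap-LCHS makes $\wt\Or(\alpha T^2a^{-3}\epsilon^{-2})$ queries. In the optimal bound, the output norm and the precision contribute separately.

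\begin{cor}\label{cor:second}
Let $h(z)=e^{-T\sqrt z}$ and suppose $\alpha T^2\ge2\ell^2$. Then $Q=\wt\Theta(\alpha T^2(a^{-1}+\epsilon^{-2}))$.
\end{cor}

\subsection{Inhomogeneous equations and mass matrices}

For $u'=-Au+\ket\psi$ with $u(0)=0$, and for $Au'=-u$ with $u(0)=\ket\psi$, the factor $1/a$ cannot be separated from the simulation cost.

\begin{cor}\label{cor:necessary}
\begin{enumerate}
\item If $h(z)=(1-e^{-Tz})/(Tz)$ and $\alpha T\ge4\pi$, then $Q=\wt\Theta(\alpha T/a)$.
\item Suppose $a\le1/10$ and $4\ell^2\gamma\le T\le\alpha^2/(64\gamma)$. Under the promises $L\succeq\gamma>0$ and $\norm{e^{-TA^{-1}}\ket\psi}\ge a$, preparing the state proportional to $e^{-TA^{-1}}\ket\psi$ takes $\wt\Theta(\alpha/(\gamma a))$ queries to $O_A$.
\end{enumerate}
\end{cor}

\begin{thebibliography}{99}\small
\bibitem{Akhiezer} N.~I. Akhiezer. \emph{Theory of Approximation}. Ungar, 1956.
\bibitem{Ambainis} A.~Ambainis. Variable time amplitude amplification and a faster quantum algorithm for solving systems of linear equations. arXiv:1010.4458.
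\bibitem{ACL} D.~An, A.~M. Childs, and L.~Lin. Quantum algorithm for linear non-unitary dynamics with near-optimal dependence on all parameters. arXiv:2312.03916.
\bibitem{ACLY} D.~An, A.~M. Childs, L.~Lin, and L.~Ying. Laplace transform based quantum eigenvalue transformation via linear combination of Hamiltonian simulation. arXiv:2411.04010.
\bibitem{ALL} D.~An, J.-P. Liu, and L.~Lin. Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. \emph{Phys. Rev. Lett.} 131, 150603, 2023.
\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{BHMT} G.~Brassard, P.~H\o yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. arXiv:quant-ph/0005055.
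\bibitem{CGJ} S.~Chakraborty, A.~Gily\'en, and S.~Jeffery. The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation. arXiv:1804.01973.
\bibitem{GJL} M.~Gao, Z.~Ji, and C.~Liu. Simultaneously query-optimal quantum linear-system algorithm. arXiv:2609.33686.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.
\bibitem{GLS} X.~Guti\'errez, L.~Laneve, and M.~Sanz. Quantum eigenvalue transformations for arbitrary matrices. arXiv:2604.19688.
\bibitem{Hormander} L.~H\"ormander. Generators for some rings of analytic functions. \emph{Bull. Amer. Math. Soc.} 73, 1967.
\bibitem{LowMQSP} G.~H. Low. Multivariate quantum signal processing. arXiv:2610.01125.
\bibitem{LowSomma} G.~H. Low and R.~D. Somma. Optimal quantum simulation of linear non-unitary dynamics. arXiv:2508.19238.
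\bibitem{LowSuQEP} G.~H. Low and Y.~Su. Quantum eigenvalue processing. arXiv:2401.06240.
\bibitem{LowSuQLS} G.~H. Low and Y.~Su. Quantum linear system algorithm with optimal queries to initial state preparation. \emph{Quantum} 10, 2041, 2026.
\bibitem{MS} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. STOC 2024.
\bibitem{NiYing} H.~Ni and L.~Ying. Quantum eigenvalue transformation via linear combination of Hamiltonian simulation: a Weyl calculus approach. arXiv:2606.29848.
\bibitem{Rao} K.~V.~R. Rao. On a generalized corona problem. \emph{J. Analyse Math.} 18, 1967.
\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v cek. \emph{Bernstein Functions}. De Gruyter, 2nd edition, 2012.
\bibitem{NagyFoias} B.~Sz.-Nagy, C.~Foias, H.~Bercovici, and L.~K\'erchy. \emph{Harmonic Analysis of Operators on Hilbert Space}. Springer, 2010.
\bibitem{NormTight} C.~Wang, X.-N. Zhuang, M.~Dou, Z.-Y. Chen, Y.-C. Wu, and G.-P. Guo. Norm-tight block-encodings for quantum matrix functions. arXiv:2612.12829.
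\bibitem{LCHM} Y.~Wang, Y.~Liang, H.~Chen, and J.-P. Liu. Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices. arXiv:2607.25812.
\bibitem{WangLiu} Y.~Wang and J.-P. Liu. Sign embedding quantum algorithms for matrix equations and matrix functions. arXiv:2604.25333.
\bibitem{YLC} T.~J. Yoder, G.~H. Low, and I.~L. Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Phys. Rev. Lett.} 113, 210501, 2014.
\end{thebibliography}

\appendix

\section{Block encoding a bounded holomorphic function}\label{app:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For $\Im k\le0$, the Hermitian part of $i(kL+H)$ is $-(\Im k)L\succeq0$. Hence $k\mapsto u(i(kL+H))$ is holomorphic and has norm at most $1$ on the closed lower half-plane. Its value at $k=-i$ is $u(A)$. The kernel $f(k)=e^{\sqrt2-\sqrt{1+ik}}/(2\pi)$ is $\Or(e^{-c\sqrt{|k|}})$ on this half-plane, and $f(-i)=1/(2\pi)$. The residue theorem gives
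\[
u(A)=\int_\RR\frac{f(k)}{1-ik}\,u(i(kL+H))\ud k .
\]
We truncate to $|k|\le k_0=\Or(\log^2(1/\delta))$ and take a sufficiently fine Riemann sum. Its weights have $\ell^1$ norm $\Or(1)$. A block encoding of $(kL+H)/(\alpha(k_0+1))$, controlled on $k$, costs $\Or(1)$ queries~\cite{ACLY}.

By Akhiezer's theorem~\cite{Akhiezer}, a function that is holomorphic and bounded by $1$ inside the ellipse with foci $\pm1$ and minor semi-axis $\sinh d$ is within $Ce^{-nd}$ of a polynomial of degree $n$ on $[-1,1]$. The function $y\mapsto u(i\alpha(k_0+1)y)$ satisfies this hypothesis with $\sinh d=\eta/(\alpha(k_0+1))$. Thus degree $\Or((1+\alpha k_0/\eta)\log(1/\delta))$ suffices. We implement constant multiples of the real and imaginary parts of the polynomial by (F1), and combine all terms by LCU.
\end{proof}

\section{Division after a time delay}\label{app:division}

\begin{proof}[Proof of Lemma~\ref{lem:division}]
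We divide by $h$ near those parts of the imaginary axis where $|h|\ge a$, and cut off elsewhere. The delay makes the error caused by the cutoff small.

Set $\rho=8\ell/t$ and $\sigma^2=4\rho/t$, so that $e^{-\rho^2/\sigma^2}=e^{-t\rho/4}=a^2$. Since $\low_t\le1$, the maximum principle gives $|G(x+iy)|\le e^{-tx}$ for $x\ge0$. Define the closed set
\[
S=\{y\in\RR:\ |h(x+iy')|\ge a\text{ whenever }0\le x\le2\rho\text{ and }|y'-y|\le2\rho\}
\]
and the entire function
\[
\chi(z)=\frac1{\sigma\sqrt\pi}\int_Se^{(z-iy')^2/\sigma^2}\ud y'.
\]
The distance to the empty set is taken to be $\infty$. The bound $\operatorname{erfc}(s)\le e^{-s^2}$ for $s\ge0$ gives
\begin{equation}\label{eqn:chi}
|\chi(x+iy)|\le e^{(x^2-\dist(y,S)^2)/\sigma^2},\qquad0\le1-\chi(iy)\le e^{-\dist(y,\RR\setminus S)^2/\sigma^2}.
\end{equation}
For $0\le x\le2\rho$ we have $x^2/\sigma^2\le tx/2$, and hence
\begin{equation}\label{eqn:Gchi}
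|(G\chi)(x+iy)|\le e^{-tx/2-\dist(y,S)^2/\sigma^2}.
\end{equation}

Let $\theta_0$ equal $1$ on $[0,\rho]$ and $0$ on $[2\rho,\infty]$, and be linear in between. Put $\theta(x+iy)=\theta_0(x)\theta_0(\dist(y,S))$. Then $|h|\ge a$ on the support of $\theta$. So $\theta G\chi/h$, extended by zero, is bounded and continuous on $\HP$. Its $\bar\partial$ derivative in $\CC_>$ is $\omega=(G\chi/h)\bar\partial\theta$. Almost everywhere, $|\bar\partial\theta|\le1/\rho$, and $\bar\partial\theta\ne0$ only if $x\ge\rho$ or $\dist(y,S)\ge\rho$. At such points~\eqref{eqn:Gchi} is at most $a^2$. Therefore $|\omega|\le a/\rho$, and $\omega$ is supported in the strip $0\le x\le2\rho$.

For $z\in\HP$, define the area integral
\[
W(z)=\frac1\pi\int_{0\le\Re\zeta\le2\rho}\omega(\zeta)\Big(\frac1{z-\zeta}-\frac1{z-\zeta+3\rho}\Big)\ud^2\zeta .
\]
Since $\Re(z-\zeta+3\rho)\ge\rho$, the second fraction is holomorphic in $z$, and the expression in parentheses has modulus at most $\min(3/|z-\zeta|,\,3\rho/|\Im(z-\zeta)|^2)$. The integral of this bound over the strip is at most $C\rho$. Hence $W$ is continuous, $|W|\le Ca$, and $\bar\partial W=\omega$ in $\CC_>$ in the sense of distributions. By Weyl's lemma,
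\[
u=\theta G\chi/h-W\qquad\text{and}\qquad v=(G-uh)/a=\big(G(1-\theta\chi)+Wh\big)/a
\]
belong to $\Alg$. It is enough to bound them on the imaginary axis.

If $\theta(iy)\ne0$, then $|h(iy)|=m(iy)\ge\low_t(y)\ge|G(iy)|$. Thus $|u(iy)|\le1+Ca$ for all $y$.

For $v$, suppose first that $\dist(y,\RR\setminus S)\ge\rho$. Then $\theta(iy)=1$, and $|G(1-\theta\chi)|\le a^2$ at $iy$ by~\eqref{eqn:chi}. Otherwise, the definition of $S$ gives a point $w\in\HP$ with $|h(w)|<a$ and $|w-iy|\le\sqrt{13}\,\rho<32\ell/t$. Then $|G(iy)|\le\low_t(y)=a$, while $|1-\theta\chi|\le1$ at $iy$. In both cases $|v(iy)|\le C$.
\end{proof}

\section{Construction of the filters}\label{app:filters}

\begin{proof}[Proof of Lemma~\ref{lem:filters}]
Let $E_j$ be an outer function on $\Re z>-\eta_j$ with boundary modulus $\up_{t_j}$. That is, $E_j$ is holomorphic and
\[
\ln|E_j(x+iy)|=\frac1\pi\int_\RR\frac{\ln\up_{t_j}(y+(x+\eta_j)s)}{1+s^2}\ud s .
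\]
Then $a\le|E_j|\le1$. For $-\eta_j<x\le0$, the bound~\eqref{eqn:envelope} and the inequality $\ln(1+s)\le\sqrt s$ give
\begin{equation}\label{eqn:outer}
\Big|\ln\frac{|E_j(x+iy)|}{\up_{t_j}(y)}\Big|\le\frac1\pi\int_\RR\frac{\sqrt{t_j\eta_j|s|}}{1+s^2}\ud s=\sqrt{2t_j\eta_j}=\frac1J .
\end{equation}
Define
\[
F_j=e^{-t_jz}E_j,\qquad q_j=F_j/F_{j-1},\qquad u_j=(h_{t_j}-h_{t_{j-1}})/F_{j-1}.
\]
Property 1 holds by definition, and property 2 follows from~\eqref{eqn:outer}.

The $\eta_j$ decrease with $j$, so $q_j$ and $u_j$ are holomorphic on $\Re z>-\eta_j$. They are bounded on $\HP$. For $u_j$ with $j\ge1$, this is because $h_{t_j}-h_{t_{j-1}}=(h-h_{t_{j-1}})-(h-h_{t_j})$ lies in $e^{-t_{j-1}z}\Alg$. By the maximum principle, it suffices to prove property 3 on the strip $-\eta_j<x\le0$.

For $j\ge1$, we use \eqref{eqn:ht_strip}, \eqref{eqn:outer}, and $\up_{t_j}\le\up_{t_{j-1}}$. On the strip they give
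\[
|q_j|\le e^{t_j|x|}e^{2/J},\qquad|u_j|\le\frac{C(\up_{t_j}(y)+\up_{t_{j-1}}(y))}{e^{-1/J}\,\up_{t_{j-1}}(y)}\le C .
\]
For $j=0$ we have $|q_0|\le e^{t_0|x|}$ and $|u_0|=|h_{t_0}|\le C$. Since $t_j|x|\le1$ on the strip, property 3 follows.
\end{proof}

\section{Complexity estimates for the applications}\label{app:applications}

\subsection{Proof of Corollary~\ref{cor:power}}

The inverse Laplace transform is $\eta^pt^{p-1}e^{-\eta t}/\Gamma(p)$. Its mass beyond $T_g$ is at most $2^pe^{-\eta T_g/2}$, so $\tau(\epsilon/C_0)=\Or(\ell_\epsilon/\eta)$ by~\eqref{eqn:compare}.

Put $X=1+|z-w|/\eta$. Since $|\eta+w|\le X|\eta+z|$, we have $m(z)/m(w)\le\min(X^p,1/a)$. For $p\le1$ this gives $\Lambda\le1/\eta$. For $p>1$ we have $\min(X^p,1/a)\le Xa^{1/p-1}$. The ratio can exceed $2$ only if $X>2^{1/p}$, and then $X=\Or(|z-w|/\eta)$. Hence $\Lambda=\Or(a^{1/p-1}/\eta)$. The assumption $\kappa\ge2a^{-1/p}$ gives $1/a\le\kappa\max(1,a^{1/p-1})$, and the upper bound follows from Theorem~\ref{thm:upper}.

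For the lower bound, take $z=0$ and $w=\eta(s^{-1/p}-1)$, where $s=1/4$ if $p\le1$ and $s=a$ if $p>1$. Then $w\le\alpha/2$ and $m(w)=s$. Thus $\Lambda_{\alpha/2}\ge(1/s-2)/w\ge s^{1/p-1}/(2\eta)$, and Theorem~\ref{thm:lower} applies.\qed

\subsection{Proof of Corollary~\ref{cor:bernstein}}

The reciprocal of a nonzero Bernstein function is completely monotone~\cite{SSV}. Therefore $h(z)=\phi(\eta)/\phi(\eta+z)$ is the Laplace transform of a probability measure $g$, and $\norm h_\infty=1$. Since $\phi$ is concave and nonnegative, $\int e^{\eta t/2}g(\mathrm dt)=\phi(\eta)/\phi(\eta/2)\le2$. So $\tau(\epsilon/C_0)=\Or(\ell_\epsilon/\eta)$.

On $\HP$ we have $|\phi'(\eta+z)|\le\phi'(\eta)\le\phi(\eta)/\eta$. Hence $1/h$ is $(1/\eta)$-Lipschitz. As $|1/h|\ge1$, this gives $|h(z)|\le(1+|z-w|/\eta)|h(w)|$, and so $\Lambda\le1/\eta$.

Finally, $\norm{I-e^{-tA}}\le t\alpha$ implies $\norm{\phi(\eta I+A)-\phi(\eta)I}\le\alpha\phi'(\eta)$. Thus $\norm{h(A)^{-1}}\le1+\kappa$, and the promise always holds with $a=1/(4+\kappa)$. Now apply Theorem~\ref{thm:upper}.\qed

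\subsection{Proof of Proposition~\ref{prop:logfree}}

Let $B>1$ be a constant to be chosen. Put $\lambda_j=\eta B^j$, and let $n\ge0$ be the least integer with $\lambda_n\ge\alpha$. For $0\le j<n$, define
\begin{align*}
X_j(z)&=\Big(\frac{z+\lambda_{j+1}}{z+\lambda_j}\Big)^p=1+\frac{\sin\pi p}\pi\int_{\lambda_j}^{\lambda_{j+1}}\Big(\frac{\lambda_{j+1}-s}{s-\lambda_j}\Big)^p\frac{\mathrm ds}{z+s},\\
X_n(z)&=\Big(\frac{\lambda_n}{z+\lambda_n}\Big)^p=\frac{\sin\pi p}\pi\int_{\lambda_n}^\infty\Big(\frac{\lambda_n}{s-\lambda_n}\Big)^p\frac{\mathrm ds}{z+s}.
\end{align*}
The integral formulas follow from Cauchy's formula around the branch cuts. The product $X_0\cdots X_n$ is proportional to $(z+\eta)^{-p}$. We have $\norm{X_j(A)}\le B^p$ and $\norm{X_j(A)^{-1}}\le2$. The second bound follows from von Neumann's inequality for $j<n$, and from the last step of the previous proof for $j=n$.

Each $X_j(A)$ is a positive combination of $I$ and the matrices $s(A+sI)^{-1}$ with $s\ge\lambda_j$. The total weight is $X_j(0)\le B^p$. The singular values of $A+sI$ lie in $[s,s+\alpha]$. After discretizing the integral, (F3) and LCU block-encode $X_j(A)$ with factor $\Or(B^p)$ and error $\delta_j=\epsilon(8B^p)^{-j-1}$, using $\Or((1+\kappa B^{-j})\log(1/\delta_j))$ queries.

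We apply these block encodings in the order $j=n,\dots,0$. Each one reduces the flagged amplitude by a factor of at most $\Or(B^p)$. After each one, we restore the amplitude to at least $1/2$ by fixed-point amplification of the entire circuit so far. Stage $j$ is then used at most $(C_3B^p)^{j+1}$ times, where $C_3$ does not depend on $B$. Since $p<1$, we can choose $B$ with $C_3B^p\le B/2$. Using $B^j\le B\kappa$, the total number of queries is
\[
\Or\Big(\sum_{j=0}^n(B/2)^{j+1}(1+\kappa B^{-j})\big(j+\log(1/\epsilon)\big)\Big)=\Or(\kappa\log(1/\epsilon)).
\]

Amplification does not change the direction of the flagged component. Let $r_j$ be the relative error in $X_j(A)\cdots X_n(A)\ket\psi$ caused by the approximate factors. The bounds on $X_j(A)$ and its inverse give $r_j\le4B^pr_{j+1}+2\delta_j$, with $r_{n+1}=0$. Hence $r_0\le\sum_j2(4B^p)^j\delta_j\le\epsilon/2$. A constant number of repetitions raises the success probability to $1/2$.\qed

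\subsection{Proof of Corollary~\ref{cor:second}}

Replacing $A$ by $T^2A$, we may assume that $T=1$ and $\alpha\ge2\ell^2$. For $z,w\in\HP$ we have $|\sqrt z-\sqrt w|\le|\sqrt z+\sqrt w|$, and so $|\sqrt z-\sqrt w|\le|z-w|^{1/2}$. Thus $m(z)/m(w)\le\min(1/a,\exp(|z-w|^{1/2}))$. This is at most $2$ when $|z-w|\le\ln^22$, so $\Lambda\le3/a$.

For real $d$ with $|d|\le1$, the same inequality gives $|h(iy+id)-h(iy)|\le2|d|^{1/2}|h(iy)|$. We insert this in~\eqref{eqn:ht}, and use the decay of $V$ for $|d|>1$. For $t\ge1$ we obtain
\[
|h_t(iy)-h(iy)|\le Ct^{-1/2}|h(iy)|+Ct^{-2}.
\]
Taking $t=C(\epsilon^{-2}+a^{-1})$ shows that $\tau(\epsilon/C_0)=\Or(\epsilon^{-2}+a^{-1})$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, the points $z=0$ and $w=\ell^2$ give $\Lambda_{\alpha/2}\ge1/(2a\ell^2)$. Hence $Q=\wt\Omega(\alpha/a)$ and $Q\ge1$.

To bound the bandwidth, fix a Schwartz function $Y$ whose Fourier transform $\widehat Y$ is nonnegative, supported in $[2,5]$, and equal to $1$ on $[3,4]$. Let $t>\max(1,\tau_{\alpha/4}(\delta))$, and let $b$ be a corresponding approximant of type at most $t$. Then $\int b(y)Y(ty)\ud y=0$. The inverse Laplace transform of $h$ is $g(s)=e^{-1/(4s)}/(2\sqrt{\pi s^3})$. Since $\alpha/4\ge1/2$,
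\[
ct^{-1/2}\le\int\widehat Y(s/t)g(s)\ud s=\int(h(iy)-b(y))\,tY(ty)\ud y\le C\delta+C/t .
\]
If $t$ also exceeds a suitable absolute constant, this forces $t\ge c/\delta^2$. Hence $\tau_{\alpha/4}(\delta)\ge c/\delta^2-C$. Theorem~\ref{thm:lower} with $z_*=0$ now gives $Q=\wt\Omega(\alpha/\epsilon^2)$ when $\epsilon$ is below an absolute constant. For larger $\epsilon$, this bound follows from $Q=\wt\Omega(\alpha/a)$.\qed

\subsection{Proof of Corollary~\ref{cor:necessary}}

In part 1, the upper bound follows from Theorem~\ref{thm:upper} and~\eqref{eqn:compare} with $T_g=T$. Since $h(0)=1$ and $h(2\pi i/T)=0$, we have $\Lambda_{\alpha/2}\ge T/(4\pi a)$, and Theorem~\ref{thm:lower} gives the lower bound.

In part 2, write $A=A'+\gamma I$ and $h(z)=e^{-T/(z+\gamma)}$. This function is the Laplace transform of a finite measure~\cite{ACLY}, and $\norm h_\infty=1$. It is bounded by $1$ on $\Re z>-\gamma$. The matrix $A'$ has a block encoding with factor $\alpha+\gamma$, so the upper bound follows from Lemma~\ref{lem:block} with error $c\epsilon a$ and amplitude amplification.

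Conversely, one query to a block encoding of $A'$ with factor $\alpha'=\alpha-\gamma\ge\alpha/2$ gives a block encoding of $A$ with factor $\alpha$. Take $z=i\sqrt{T\gamma}$ and $w=z+(2\ell-1)\gamma$. The assumptions on $T$ give $|z|,|w|\le2\sqrt{T\gamma}\le\alpha'/2$, and
\[
|h(z)|=\exp\Big(-\frac{T\gamma}{\gamma^2+T\gamma}\Big)\ge\frac1e,\qquad|h(w)|=\exp\Big(-\frac{2\ell T\gamma}{4\ell^2\gamma^2+T\gamma}\Big)\le a .
\]
Since $a\le1/10$, we obtain $\Lambda_{\alpha'/2}\ge(1/(ea)-2)/(2\ell\gamma)\ge c/(a\ell\gamma)$. Theorem~\ref{thm:lower} completes the proof.\qed

\end{document}
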